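# The Complexity of Stable Genetic Diversity with Three Fitness Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mehta, Panageas, Piliouras and Yazdanbod proved that it is NP-hard to decide whether single-locus diploid selection admits a stable, or an asymptotically stable, polymorphism. They left membership in NP open. We determine the complexity of both problems when all fitnesses come from a fixed set of three positive rationals $w_1<w_2<w_3$. The answer depends on both the size and the arithmetic of $\lambda=(w_2-w_1)/(w_3-w_2)$.

Existence of an asymptotically stable polymorphism is $\Sigma_2^p$-complete if $\lambda\in\{1,2\}$ or $\lambda>\sqrt{2+\sqrt5}$, and NP-complete otherwise. Lyapunov stability follows the same classification, except that it is NP-complete at $\lambda=1$. The classification also has an unconditional form: the NP-complete cases are exactly those in which stability can be tested by introducing a bounded number of mutant alleles at a time.

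## 1 Introduction

Natural selection raises the mean fitness of a population, and it may or may not remove genetic variation along the way. In the classical one-locus diploid model, a symmetric matrix assigns a fitness to each pair of alleles. An equilibrium containing at least two alleles is a *polymorphism*. With two alleles, an asymptotically stable polymorphism exists exactly when the heterozygote is fitter than both homozygotes.

Mehta, Panageas, Piliouras and Yazdanbod [13] showed that with many alleles the existence question is NP-hard, under five notions of stability. Three of these notions are given by linear-algebraic conditions, and for those they obtained NP-completeness. The other two are the dynamical notions, Lyapunov stability and asymptotic stability, for which they noted that membership in NP is unclear.

The obstacle is neutrality. An absent allele may have exactly the mean fitness of the resident population, and several such alleles may invade together although none can invade alone. These ties disappear under random perturbation. They are common, however, in models where genotypes fall into a few fitness classes, such as $1$, $1-hs$ and $1-s$. How hard can such a model be?

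We answer this question for every fixed set of at most three rational fitness values. With two values, both problems are NP-complete. With three, they can be complete for the second level of the polynomial hierarchy, so they are not in NP unless the hierarchy collapses. The dependence on the values is not monotone. Both problems are $\Sigma_2^p$-complete for the values $\{1,3,4\}$, NP-complete for $\{1,3.05,4.05\}$, and $\Sigma_2^p$-complete again for $\{1,3.06,4.06\}$. For $\{1,2,3\}$, one problem is NP-complete and the other is $\Sigma_2^p$-complete.

The classification concerns the existence of stable polymorphisms. The paper [13] also asks whether a random initial population stays polymorphic with positive probability. For that question we show that two fixed values suffice for NP-hardness, and we make no claim of $\Sigma_2^p$-hardness.

## 2 Technical Overview

Write $\lambda^*=\sqrt{2+\sqrt5}\approx2.0582$.

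**Theorem 2.1.** *Fix positive rationals $w_1<w_2<w_3$ and let $\lambda=(w_2-w_1)/(w_3-w_2)$. For symmetric fitness matrices with entries in $\{w_1,w_2,w_3\}$, deciding the existence of a polymorphism of each kind has the following complexity.*

| Ratio | Stable | Asymptotically stable |
|---|---|---|
| $\lambda<\lambda^*$ and $\lambda\notin\{1,2\}$ | NP-complete | NP-complete |
| $\lambda=1$ | NP-complete | $\Sigma_2^p$-complete |
| $\lambda=2$ or $\lambda>\lambda^*$ | $\Sigma_2^p$-complete | $\Sigma_2^p$-complete |

The proof studies minimal sets of neutral alleles that destroy stability. If such sets have bounded size, then stability can be checked in polynomial time and existence is in NP.

**Upper bounds.** Neutral alleles interact through a Schur complement with respect to the residents. Its entries are not in general confined to a finite set. We show that when $\lambda$ is not an integer, a neutral allele that is harmless on its own must interact with the residents exactly as some resident does. Stability then reduces to asking whether certain graphs have spectral radius at most $\lambda$. For rational $\lambda<\lambda^*$, this property has finitely many minimal obstructions [9].

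At $\lambda=1$ this rigidity fails. There we reduce Lyapunov stability to the theory of graphs with least eigenvalue at least $-2$, and find that ten mutants suffice.

**Lower bounds.** We construct *templates*: equilibria with many neutral alleles that destroy stability together, while no proper subset does. For integer $\lambda$ the templates use large resident populations. For non-integer $\lambda>\lambda^*$ they come from Shearer's caterpillars [18], for which we prove the exponential convergence rate that a polynomial-time reduction needs.

One reduction then works for all templates. The residents choose the existential variables of a formula, and the neutral alleles choose one literal from each clause. Additional alleles rule out every unintended polymorphism.

## 3 Related Work

The closest work is [13], whose reduction uses fitness values that depend on the instance. We borrow from it the idea of destabilizing unwanted equilibria with extra alleles that have very fit homozygotes.

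In this model the asymptotically stable points are the evolutionarily stable strategies (ESS) of a symmetric coordination game. After work of Etessami and Lochbihler [6] and Nisan [16], Conitzer [3] proved that existence of an ESS is $\Sigma_2^p$-complete in general symmetric games. Our division of the two quantifiers between residents and mutants follows his. His payoff matrices are not symmetric, so they are not fitness matrices. Avramopoulos [2] proved that recognizing a given ESS is coNP-complete for symmetric matrices with unrestricted entries.

In quadratic programming, testing local optimality is hard by Murty and Kabadi [15]. Deciding whether a local optimum exists is hard by Ahmadi and Zhang [1], who also use a non-integer parameter to exclude unwanted solutions. Recent work restricts the number of negative eigenvalues [21]. For restricted entries, Hoffman and Pereira [8] characterized the copositive $\{-1,0,1\}$-matrices, and Pelillo and Jagota [17] studied local optima of the Motzkin–Straus program [14].

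The constant $\lambda^*$ comes from the work of Hoffman [7] and Shearer [18] on limit points of spectral radii of graphs. Jiang and Polyanskii [9] connected it to forbidden subgraphs.

## 4 Preliminaries

**Notation.** $\Delta_n$ is the probability simplex, $SP(x)$ is the support of $x$, and $e_i$ is a unit vector. The all-ones vector and matrix are $\mathbf 1$ and $J$. We write $C_{UV}$ for a submatrix, and PSD and PD for positive semidefinite and positive definite. A graph $H$ has adjacency matrix $M_H$ and spectral radius $\operatorname{sr}(H)$.

### 4.1 Selection dynamics

Let $\Gamma$ be a finite set of positive rationals. A *$\Gamma$-landscape* is a symmetric matrix $A$ with entries in $\Gamma$. Selection acts on $\Delta_n$ by
$$x_i\mapsto x_i\,\frac{(Ax)_i}{x^TAx}.$$
A fixed point is *stable* if orbits that start sufficiently close to it remain in any prescribed neighborhood. It is *asymptotically stable* if, in addition, nearby orbits converge to it. A point is *mixed* if $|SP(x)|\ge2$.

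**Theorem 4.1** ([11, §9.4.7]; see also [13]). *The stable fixed points are the local maxima of $x^TAx$ on $\Delta_n$. The asymptotically stable fixed points are the strict local maxima.*

**Definition 4.2.** $\mathrm{STABLE}(\Gamma)$ asks whether a given $\Gamma$-landscape has a mixed stable fixed point. $\mathrm{ASYMP}(\Gamma)$ asks for a mixed asymptotically stable fixed point. The set $\Gamma$ is not part of the input.

### 4.2 Costs and equilibria

We minimize the *cost* $x^TCx$, where $C$ is a positive multiple of $wJ-A$ and $w\ge\max\Gamma$. For three values we take
$$C=\frac{w_3J-A}{w_3-w_2},\qquad C_{ij}\in\{0,1,\rho\},\qquad \rho=\lambda+1.$$
A mixed point of cost zero is stable but not asymptotically stable. Such a point exists exactly when $C$ has a zero $2\times2$ principal submatrix.

We represent a point $x$ of cost $v>0$ by $y=x/v$. Call $y\ge0$ an *equilibrium* if $Cy\ge\mathbf 1$, with equality on $S=SP(y)$. This says that $x$ is a symmetric Nash equilibrium of the game $(A,A)$. The alleles in $S$ are *residents*, and those in
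$$N=\{j\notin S:(Cy)_j=1\}$$
are *neutral*. For $V\subseteq N$ put
$$K_V=\{d:\ d_j\ge0\text{ for }j\in V,\ \ d_j=0\text{ for }j\notin S\cup V\}.$$
Call $V$ *bad* if $d^TCd<0$ for some $d\in K_V$. Call it *weakly bad* if $d^TCd\le0$ for some nonzero $d\in K_V$.

**Lemma 4.3.** *A point of positive cost is stable iff $y$ is an equilibrium and $N$ is not bad. It is asymptotically stable iff $y$ is an equilibrium and $N$ is not weakly bad. At an equilibrium, if $C_{jj}=0$ for some $j\in S\cup N$, then $\{j\}\cap N$ is bad.*

Distinct alleles $i,j$ are *twins* if $C_{ii}=C_{ij}=C_{jj}$. Twins have equal rows in any PSD principal submatrix containing both, since $e_i-e_j$ lies in its kernel. We also use the shifting argument of [14].

**Lemma 4.4.** *For symmetric $B$, some minimizer of $z^TBz$ on the simplex satisfies $B_{pp}+B_{qq}>2B_{pq}$ for all distinct $p,q\in SP(z)$.*

### 4.3 Eigenvalues of graphs

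We repeatedly use the fact that a rational eigenvalue of an integer matrix is an integer.

**Theorem 4.5** (Jiang and Polyanskii [9]). *For each positive rational $\lambda<\lambda^*$ there is a constant $k$ such that every graph $H$ with $\operatorname{sr}(H)>\lambda$ has an induced subgraph on at most $k$ vertices with spectral radius greater than $\lambda$.*

This is Theorem 1 of [9], whose proof gives connected forbidden subgraphs. The exceptional values in that theorem are algebraic integers strictly between $2$ and $\lambda^*$, so none is rational.

**Theorem 4.6** (Kumar, Rao and Singhi [10]). *Every graph with an eigenvalue below $-2$ has an induced subgraph on at most ten vertices with an eigenvalue below $-2$.*

## 5 Testing Stability with Few Mutants

**Definition 5.1.** The set $\Gamma$ is *$k$-testable* for stability if the following holds in every $\Gamma$-landscape. Whenever a symmetric Nash equilibrium $x$ is not stable, it already fails to be stable in the landscape restricted to $SP(x)$ and at most $k$ other alleles. We say *testable* if this holds for some $k$. The definitions for asymptotic stability are analogous.

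Points of cost zero satisfy these conditions with $k=1$. They are global optima, and a non-strict one lies on a zero-cost face with at most one additional allele. So for $k\ge1$, being $k$-testable means that whenever $N$ is bad (respectively, weakly bad), so is a subset of size at most $k$.

**Lemma 5.2.** *For every $\Gamma$ and either notion of stability, checking a given rational mixed point is in coNP, and the existence problem is in $\Sigma_2^p$. If $\Gamma$ is testable for that notion, these problems are in P and NP respectively.*

The next three lemmas concern three-element sets $\Gamma$. The first describes neutral alleles at non-integer ratios.

**Lemma 5.3.** *Suppose $\lambda\notin\mathbb Z$. Let $y$ be an equilibrium and $j\in N$, and suppose $C$ is PSD on $S\cup\{j\}$. Then some $r\in S$ satisfies $C_{ji}=C_{ri}$ for all $i\in S$.*

Combining this with Theorem 4.5 gives bounded tests below the threshold.

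**Lemma 5.4.** *If $\lambda<\lambda^*$ and $\lambda\notin\{1,2\}$, then $\Gamma$ is testable for both notions of stability.*

For equally spaced values we use Theorem 4.6 instead.

**Lemma 5.5.** *If $\lambda=1$, then $\Gamma$ is $10$-testable for stability.*

Testability also survives the addition of a sufficiently large fitness value.

**Lemma 5.6.** *Let $|\Gamma|\ge2$ and $w\ge\max\Gamma+3(\max\Gamma-\min\Gamma)$, with $w$ rational. If $\Gamma$ is testable for either notion of stability, then $\Gamma\cup\{w\}$ is testable for the same notion.*

The proofs are in Appendix A.

## 6 Hardness Results

The proofs of the lemmas in this section are in Appendix B.

### 6.1 Two fitness values

**Lemma 6.1.** *If $|\Gamma|\ge2$, then $\mathrm{STABLE}(\Gamma)$ and $\mathrm{ASYMP}(\Gamma)$ are NP-hard. So is deciding whether a uniformly random initial point converges to a mixed point with positive probability.*

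### 6.2 Templates

**Definition 6.2.** A *template of order $h$* is a symmetric matrix $D$ with entries in $\{0,1,\rho\}$. It is indexed by a disjoint union $R\cup[h]$, has $D_{jj}=\rho$ for $j\in[h]$, and satisfies the following.

- **(T1)** $D_{RR}$ is PD, the vector $\eta=D_{RR}^{-1}\mathbf 1$ is positive, and $D_{[h]R}\,\eta=\mathbf 1$.
- **(T2)** Every proper principal submatrix of $B=D_{[h][h]}-D_{[h]R}D_{RR}^{-1}D_{R[h]}$ is PD.
- **(T3)** Some nonzero $z\ge0$ has $z^TBz\le0$.

The template is *strong* if (T3) holds with strict inequality.

In a template, $\eta$ is an equilibrium with neutral set $[h]$. This set is weakly bad, and it is bad if the template is strong. No proper subset is weakly bad. Templates of unbounded order therefore rule out testability for asymptotic stability, and strong ones rule it out for both notions.

**Lemma 6.3.** *Fix an integer $\lambda\ge1$. A template of order at least $m$ can be constructed in time polynomial in $m$. It can be made strong if $\lambda\ge2$.*

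**Lemma 6.4.** *Fix a non-integer rational $\lambda>\lambda^*$. A strong template of order at least $m$ can be constructed in time polynomial in $m$.*

### 6.3 The reduction

Given a 3-CNF formula $\varphi(\alpha,\beta)$, it is $\Sigma_2^p$-complete to decide whether some assignment to $\alpha$ makes $\varphi(\alpha,\cdot)$ unsatisfiable [19]. Take a template whose order $h$ is at least the number of clauses, and repeat clauses until there are exactly $h$.

The landscape contains the alleles of $R$ and four further kinds.

1. **Probes.** There is a probe $(j,\ell)$ for each clause $j$ and each literal $\ell$ in it. Costs among $R$ and the probes are copied from $D$, with $(j,\ell)$ in the role of $j$. In particular, two probes of one clause have cost $\rho$. The only exception is that probes with opposite literals have cost $\rho$.
2. **Switches.** There is a switch $s_\ell$ for each literal $\ell$ over the variables $\alpha$. It has diagonal cost $1$, and cost $\rho$ with $s_{\neg\ell}$ and with every probe $(j,\neg\ell)$.
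3. **Anchor.** There is one allele $o$ with diagonal cost $1$.
4. **Guards.** There is a guard $g_U$ for each set $U=\{r\}$ with $r\in R$, and for each set $U=\{s_\ell,s_{\neg\ell}\}$. It has cost $1$ with $o$ and with each member of $U$, and cost $\rho$ with every other guard.

All remaining costs are zero, including the diagonal costs of the guards.

**Lemma 6.5.** *If some $\varphi(\alpha,\cdot)$ is unsatisfiable, the landscape has a mixed asymptotically stable point.*

**Lemma 6.6.** *If the landscape has a mixed asymptotically stable point, then some $\varphi(\alpha,\cdot)$ is unsatisfiable. For a strong template, a mixed stable point suffices.*

We can now prove Theorem 2.1, together with its structural form.

**Theorem 6.7.** *Let $\Gamma$ be a fixed set of positive rationals.*

1. *If $|\Gamma|=3$, the table of Theorem 2.1 holds.*
2. *In each NP-complete entry of the table, $\Gamma$ is testable and a given rational mixed point can be checked in polynomial time. In each other entry, $\Gamma$ is not testable and checking is coNP-complete.*
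3. *If $|\Gamma|=2$, both existence problems are NP-complete.*
4. *Each of the three pairs of complexities in the table occurs for sets $\Gamma$ of every size at least three.*

*Proof.* The upper bounds in (1) and (2) are Lemmas 5.2, 5.4 and 5.5. NP-hardness is Lemma 6.1. In the remaining entries, Lemmas 6.3 and 6.4 supply the required templates. These rule out testability, and they give $\Sigma_2^p$-hardness by Lemmas 6.5 and 6.6. When there are no variables $\alpha$, the explicit point in the proof of Lemma 6.5 has the relevant stability property iff $\varphi$ is unsatisfiable. This gives coNP-hardness.

For (3), use Lemma 6.1 and note that every two-element set lies in a three-element set with $\lambda=1/2$. For (4), enlarge a three-element set repeatedly as in Lemma 5.6. Testability is preserved, and hardness passes to supersets. ∎

**Remark 6.8.** The paper [13] singles out as typical the landscapes with exactly one *dominating* diagonal entry, meaning that $A_{ii}>A_{ij}$ for all $j\ne i$. Our $\Sigma_2^p$-hardness holds in this class. The landscape above has no dominating entry, since every row of $C$ has an off-diagonal zero. Add one allele with diagonal cost $0$ and cost $\rho$ with all others. Like a guard, it belongs to no mixed stable point, and it has $(Cy)_i>1$ at the point of Lemma 6.5. Both proofs are unchanged.

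We leave open the full classification for four or more fitness values.

## Appendix A: Proofs for Sections 4 and 5

### A.1 Proof of Lemma 4.3

A point is a local minimum of a quadratic program iff it satisfies the first-order conditions and the quadratic form is nonnegative on the critical cone. It is a strict local minimum iff, in addition, the form is positive on nonzero critical directions [4, 12].

Here the first-order conditions say that $y$ is an equilibrium, and the critical cone is $\{d\in K_N:\mathbf 1^Td=0\}$. Every $d\in K_N$ has the form $d_0+tx$ with $d_0$ critical. Since $d_0^TCx=v\,\mathbf 1^Td_0=0$, we have
$$d^TCd=d_0^TCd_0+t^2v.$$
With Theorem 4.1, this proves the first two claims. For the last claim, $d=e_j-x$ gives $d^TCd=-v<0$. ∎

### A.2 Proof of Lemma 4.4

Choose a minimizer with smallest support. If the inequality fails for $p,q$, the objective is concave in the direction $e_p-e_q$. One endpoint of the feasible segment in that direction is then a minimizer with smaller support. ∎

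### A.3 Proof of Lemma 5.2

Mixed points of cost zero are handled by inspection, as in Section 4.2. For positive cost, stability depends only on the pair $(S,N)$. The equilibria with a given pair are the solutions of a system of linear equations and strict inequalities. If there is one, there is one of polynomial bit length, and it serves as the certificate.

It remains to check the certificate. Deciding whether a rational quadratic function is at most a given value somewhere on a rational polyhedron is in NP [20]. Badness of $N$ asks for $d\in K_N$ with $d^TCd\le-1$. Weak badness asks for $d\in K_N$ with $d^TCd\le0$ and some coordinate equal to $\pm1$. So checking is in coNP, and existence is in $\Sigma_2^p$.

If $\Gamma$ is $k$-testable, examine every $V\subseteq N$ with $|V|\le k$. The set $V$ is bad if $C_{SS}$ is not PSD, or if some column $C_{Sj}$ with $j\in V$ lies outside the range of $C_{SS}$. It is weakly bad if $C_{SS}$ is not PD. In the remaining cases, minimizing over $d_S$ leaves a rational quadratic form in at most $k$ variables. The sign of its minimum on the simplex can be found in polynomial time, because the dimension is fixed. ∎

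### A.4 Proof of Lemma 5.3

Twins in $T=S\cup\{j\}$ have equal rows in $C_{TT}$. We may therefore merge twins in $S$, adding their weights. If $j$ has a twin in $S$, we are done. So assume that $T$ contains no twins.

By Lemma 4.3, the diagonal of $C_{TT}$ is positive. Call an allele *light* if its diagonal cost is $1$, and *heavy* if it is $\rho$. The $2\times2$ minors and the absence of twins show that off-diagonal entries lie in $\{0,1\}$ and vanish between light alleles. Thus
$$C_{TT}=\begin{pmatrix}I&P\\P^T&\rho I+G\end{pmatrix}$$
with $P$ and $G$ integer matrices. Its determinant is $\det(\rho I+G-P^TP)$, which is nonzero because $\rho$ is a non-integer rational. Hence $C_{TT}$ is PD.

Let $l\in T$ be light. Let $u$ agree with $y$ on $\{i\in S:C_{li}=1\}$ and vanish elsewhere. Then $e_l^TCu=\mathbf 1^Tu=(Cy)_l=1$, and $u^TCu\le u^TCy=1$. Consequently
$$(e_l-u)^TC(e_l-u)\le0,$$
so $u=e_l$. Every light allele of $T$ is therefore a resident of weight $1$, with cost zero against all other residents. In particular, $j$ is heavy.

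If $C_{jl}=1$ for a light allele $l$, then $(Cy)_j=1$ forces $C_{ji}=0$ for all other residents $i$. In this case $r=l$ works.

Otherwise, let $W$ be the set of heavy residents. Write $C_{WW}=\rho I+G'$ and $c=C_{Wj}$, where $G'$ and $c$ have integer entries. The equilibrium equations give $(\rho I+G')y_W=\mathbf 1$ and $c^Ty_W=1$. Hence $y_W\ne0$ and
$$(\mathbf 1c^T-G')\,y_W=\rho\,y_W.$$
This makes $\rho$ an eigenvalue of an integer matrix, a contradiction. ∎

### A.5 Proof of Lemma 5.4

Suppose $N$ is bad or weakly bad. We seek a subset of bounded size with the same property, so we may assume that no set of size at most two is bad. Then $C$ has positive diagonal on $S\cup N$. It is PSD on $S$ and on each $S\cup\{j\}$ with $j\in N$, since a quadratic form that is nonnegative on a half-space is PSD.

For $j\in N$, let $r(j)$ be the first resident satisfying Lemma 5.3, and set
$$B_{jl}=C_{jl}-C_{r(j)r(l)}\qquad(j,l\in N).$$
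For $d\in K_N$, put $z=d_N$ and $d'=d_S+\sum_jz_je_{r(j)}$. Expanding gives
$$d^TCd=d'^{\,T}C_{SS}\,d'+z^TBz. \tag{1}$$
For fixed $z$, the vector $d'$ can be chosen freely.

Since no singleton is bad, $B_{jj}\in\{0,\lambda\}$. The value $\lambda$ occurs exactly when $j$ is heavy and $r(j)$ is light. Let $N'$ be the set of these $j$. We may assume that
$$z^TBz\le0\quad\text{for some nonzero }z\ge0\text{ supported on }N'. \tag{2}$$
Indeed, suppose first that $N$ is bad. A row of $B$ with zero diagonal is nonnegative, because no pair is bad. Deleting such coordinates from a vector of negative value gives (2). Suppose next that $N$ is weakly bad. If $C_{SS}$ is singular or $N'\ne N$, there is a weakly bad set of size at most one. Otherwise (1) gives (2).

Partition $N'$ according to $r(j)$. Distinct alleles $r(j)$ and $r(l)$ are light and are not twins, so their mutual cost is zero. Thus $B$ is nonnegative between different parts, and (2) holds with $z$ supported in one part.

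Within a part, $B$ has diagonal $\lambda$ and off-diagonal entries in $\{-1,0,\lambda\}$. By Lemma 4.4, we may assume that no off-diagonal entry on $SP(z)$ equals $\lambda$. On that support, $B=\lambda I-M_H$ for a graph $H$. Then (2) gives $\operatorname{sr}(H)\ge\lambda$, and equality is impossible because $\lambda$ is a non-integer rational.

Theorem 4.5 gives an induced subgraph of bounded size with spectral radius above $\lambda$. Substituting its nonnegative Perron vector into (1), with $d'=0$, shows that its vertex set is bad. ∎

### A.6 Proof of Lemma 5.5

Here $\rho=2$. Suppose that $V$ is a minimal bad set with $|V|>10$, and take $d\in K_V$ with $d^TCd<0$. By minimality, $d$ is positive on $V$ and $C$ has positive diagonal on $S\cup V$.

We first show that $C$ is PSD on $S\cup V'$ for every $V'\subsetneq V$. This is a standard argument for copositive matrices (cf. [5]). Suppose $u$ is supported on $S\cup V'$ and $u^TCu<0$. Choose its sign so that $u^TCd\le0$. Since $V'$ is not bad, $u$ has a negative coordinate in $V'$. The form is negative at $d+tu$ for every $t\ge0$. At the first $t$ where a coordinate in $V$ vanishes, we obtain a smaller bad set, a contradiction.

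Choose a minimal $T\subseteq S\cup V$ on which $C$ is not PSD. By the preceding paragraph $T\supseteq V$, so $|T|>10$. All $3\times3$ principal submatrices on $T$ are PSD, so twins in $T$ would have equal rows. One of them could then be deleted, contrary to minimality. Hence $T$ has no twins, and all off-diagonal entries of $C_{TT}$ lie in $\{0,1\}$.

Build a graph $H$ with one vertex for each heavy allele of $T$ and two nonadjacent vertices for each light allele. Join vertices of different alleles when their cost is $1$. Given a vector $u$ on $H$, let $\bar u$ assign to each allele the sum over its vertices. Since $2s^2+2t^2\ge(s+t)^2$,
$$u^T(2I+M_H)u\ge\bar u^TC_{TT}\,\bar u,$$
with equality when the two vertices of each light allele have equal values.

The equality case shows that $H$ has an eigenvalue below $-2$. By Theorem 4.6, the left side is negative for some $u$ supported on at most ten vertices. Then $C$ fails to be PSD on at most ten alleles of $T$, contradicting minimality. ∎

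### A.7 Proof of Lemma 5.6

Take $C=(wJ-A)/(w-\max\Gamma)$. Its positive entries lie in $[1,4/3]$ and correspond to fitnesses in $\Gamma$. Consider an equilibrium at which no set of size at most two is bad. The diagonal is then positive on $S\cup N$.

Suppose distinct $i,j,l\in S\cup N$ satisfy $C_{ij},C_{il}>0$ and $C_{jl}=0$. The vector $d=e_j+e_l-\frac32e_i$ has
$$d^TCd\le\tfrac{17}4\cdot\tfrac43-6<0.$$
Using $d$ or $-d$, we see that no such triple has $i\in S$ or $j,l\in S$.

It follows that having positive cost is an equivalence relation on $S$. Call its classes $S_a$. Each neutral allele has positive cost with some resident, and hence with all members of exactly one class. This partitions $N$ into sets $N_a$, and all costs within $S_a\cup N_a$ are positive. Each $S_a\cup N_a$ is therefore a $\Gamma$-landscape, in which $y_{S_a}$ is an equilibrium with neutral set $N_a$.

Between different parts, only pairs of neutral alleles can have positive cost. So for $d\in K_N$, the value $d^TCd$ is at least the sum of the values of its restrictions to the parts. If $N$ is bad or weakly bad, the same holds for some $N_a$ within its own part. Testability of $\Gamma$ finishes the proof. ∎

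## Appendix B: Proofs for Section 6

### B.1 Proof of Lemma 6.1

It suffices to treat two values, normalized to costs $0$ and $1$. We reduce from 3-SAT. For each literal, create two alleles of diagonal cost $1$. Alleles of opposite literals have cost $1$. For each clause, create a guard of diagonal cost $0$. It has cost $1$ with the other guards and with the alleles of the literals in its clause. All other costs are zero.

Given a satisfying assignment, let $y$ be the indicator vector of the alleles of true literals. Then $C_{SS}=I$, and $(Cy)_i\ge2$ for $i\notin S$. This point is mixed and asymptotically stable.

Conversely, every mixed point has positive cost. Let $y$ be a mixed equilibrium with $C_{SS}$ PSD. By Lemma 4.3, no guard is resident. Let $a,a'$ and $b,b'$ be the alleles of two opposite literals. Any three of them span a matrix of determinant $-1$, so at most two are resident. If $a$ and $b$ were resident, then $y_a+y_b=1$ and $(Cy)_{a'}=y_b<1$, which is impossible. The resident literals are therefore consistent. Each guard $g$ has $(Cy)_g\ge1$, so each clause contains a resident literal, and the formula is satisfiable.

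For the last assertion, the converse used only the Nash condition and semidefiniteness on the support. These define *Nash stability* in [13], where it is proved that almost every orbit converges to a Nash stable point. So the limit is mixed with probability zero if the formula is unsatisfiable. If it is satisfiable, the asymptotically stable point above attracts an open set. ∎

### B.2 Proof of Lemma 6.3

For an integer $t\ge1$, a *block of weight $t$* consists of $\rho t-\lambda$ alleles with cost matrix $\lambda I+J$. Mark $t$ of these alleles, which is possible because $\rho t-\lambda\ge t$, and let $c$ be their indicator vector. The block is PD, with
$$(\lambda I+J)^{-1}=\frac1\lambda\Big(I-\frac J{\rho t}\Big),\qquad(\lambda I+J)^{-1}\mathbf 1=\frac{\mathbf 1}{\rho t}.$$
Therefore
$$c^T(\lambda I+J)^{-1}\mathbf 1=\frac1\rho,\qquad c^T(\lambda I+J)^{-1}c=\frac t\rho. \tag{3}$$

Let $R$ be a union of blocks, with cost zero between different blocks. *Attach* each $j\in[h]$ to exactly $\rho$ blocks, by giving it cost $1$ with their marked alleles. Set $D_{jj}=\rho$, and let all its other costs be zero. The first identity in (3) gives (T1). The second gives
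$$\rho B_{jj}=\rho^2-(\text{total weight attached to }j),$$
$$\rho B_{jl}=-(\text{total weight attached to both }j\text{ and }l)\qquad(j\ne l).$$

**The case $\lambda=1$.** Take $h\ge3$ blocks of weight $1$, and attach $j$ to blocks $j$ and $j+1$ modulo $h$. Then $2B$ is the Laplacian of a cycle. Its proper principal submatrices are PD, and $B\mathbf 1=0$.

**The case $\lambda\ge2$.** Take an even $h\ge4$. For $j<h$, let $j$ and $j+1$ share a block, of weight $2$ if $j$ is odd and weight $1$ if $j$ is even. Give each $j$ its remaining blocks privately, choosing their weights so that $\rho B$ is tridiagonal with
$$\text{diagonal }(1,5,2,5,2,\dots,5,2,3),\qquad\text{off-diagonal }(-2,-1,-2,\dots,-1,-2).$$
This is possible because $\rho\ge3$. An interior index needs $\rho-2\ge1$ private blocks, and their required total weight is at least $\rho^2-8\ge\rho-2$. An end index needs $\rho-1$ private blocks, and their required total weight is at least $\rho^2-5\ge\rho-1$.

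Gaussian elimination of $\rho B$ gives the pivots $1,1,\dots,1,-1$. Thus $B$ is not PSD, but it becomes PD when its last index is deleted.

Now delete the first index instead. The first pivot is $5$, and
$$2-\frac1{5/2}=\frac85,\qquad 5-\frac4{8/5}=\frac52,\qquad 3-\frac4{8/5}=\frac12.$$
By induction, the pivots are at least $5/2$ at even indices below $h$, at least $8/5$ at odd indices, and at least $1/2$ at $h$. This submatrix is also PD.

Deleting an interior index leaves a direct sum of principal submatrices of these two PD matrices. This proves (T2). Finally, $B$ has nonpositive off-diagonal entries, so taking absolute values in a vector of negative value keeps its value negative. The template is strong. ∎

### B.3 Proof of Lemma 6.4

It suffices to construct a graph $H$ on $h\ge m$ vertices with $\operatorname{sr}(H)>\lambda$, all of whose proper induced subgraphs have spectral radius below $\lambda$. Given $H$, take $R=\{r\}$ and set $D_{rr}=D_{rj}=1$ and $D_{jj}=\rho$. For $j\ne l$, let $D_{jl}$ be $0$ on edges of $H$ and $1$ on non-edges. Then $\eta=1$ and $B=\lambda I-M_H$, and the Perron vector shows that this is a strong template.

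**Step 1: Shearer's caterpillars [18].** Fix a rational $\mu\in[\lambda,\lambda+1]$. Let $a<1<b$ satisfy $a+b=\mu$ and $ab=1$. Since $\mu>\lambda^*$,
$$\kappa:=b-a-\frac1\mu=\sqrt{\mu^2-4}-\frac1\mu>0.$$
Start with $g_1=\mu$. Given $g_i$, let $n_i$ be the largest integer such that
$$p_i:=g_i-\frac{n_i}\mu>a,$$
and put $g_{i+1}=\mu-1/p_i$. By induction $a<g_i\le\mu$. Hence $0\le n_i\le\mu^2$ and
$$a<p_i\le a+1/\mu=b-\kappa. \tag{4}$$

Let $T_k$ be a path $v_1,\dots,v_k$ with $n_i$ leaves attached to $v_i$. Eliminating the leaves of $\mu I-M_{T_k}$ and then the path gives the positive pivots $\mu$ and $p_1,\dots,p_k$. So $\operatorname{sr}(T_k)<\mu$.

Put $u_0=1$ and $u_i=p_1\cdots p_i$. Define a vector $f$ with value $u_{i-1}$ at $v_i$ and value $u_{i-1}/\mu$ at each of its leaves. Then $(\mu I-M_{T_k})f$ vanishes except at $v_k$, where it equals $u_k$. Since $f^Tf\ge1$, the Rayleigh quotient gives
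$$\mu-u_{k-1}u_k\le\operatorname{sr}(T_k)<\mu. \tag{5}$$

**Step 2: exponential convergence.** Individual pivots may exceed $1$, so we control their product with a potential. Set
$$\sigma=\frac{\kappa a^2}{2+a^2},\qquad\gamma=\frac{\sigma a\kappa}{\sigma+1/\mu}\in(0,1),\qquad\Phi(t)=(t-a+\sigma)(b-t).$$
Write $p=p_i$, $g=g_{i+1}$ and $p'=p_{i+1}$. We have
$$g-a=\frac{b(p-a)}p,\qquad b-g=\frac{a(b-p)}p.$$
By (4), $ap\le1-a\kappa$ and $p-a\le1/\mu$. Therefore
$$p^2\Phi(g)=(p-a+\sigma ap)(b-p)\le(1-\gamma)\Phi(p). \tag{6}$$

We claim that $\Phi(p')\le\Phi(g)$. This is immediate if $n_{i+1}=0$. Otherwise $p'\le g-1/\mu$. From (4) and $1/\mu=a/(1+a^2)$ we get
$$b-g\ge\frac{a\kappa}{a+1/\mu}=\kappa\,\frac{1+a^2}{2+a^2}=\frac{\kappa+\sigma}2.$$
It follows that $p'+g\le2b-\kappa-\sigma-1/\mu=a+b-\sigma$. Thus
$$\Phi(g)-\Phi(p')=(g-p')(a+b-\sigma-g-p')\ge0,$$
which proves the claim.

Together with (6), the claim gives $p_i^2\,\Phi(p_{i+1})\le(1-\gamma)\Phi(p_i)$. By (4), $\sigma\kappa\le\Phi(p_i)\le b(\sigma+1/\mu)$. Multiplying over $i\le k$ yields
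$$u_k^2\le\frac{b(\sigma+1/\mu)}{\sigma\kappa}\,(1-\gamma)^k.$$
All constants here are positive and continuous in $\mu$ on the compact interval $[\lambda,\lambda+1]$. So for $0<\varepsilon<1/2$ we have $u_{k-1}u_k<\varepsilon$ for some $k=O(\log(1/\varepsilon))$, with an implied constant depending only on $\lambda$.

**Step 3: a large minimal graph.** Let $q$ be the denominator of $\lambda$, and put $\varepsilon=(q(\lambda+m))^{-m}$. For a graph $G$ on at most $m$ vertices, $\det(\lambda I-M_G)$ is nonzero, so its absolute value is at least $q^{-m}$. Each eigenvalue of $G$ is within $\lambda+m$ of $\lambda$. Hence every eigenvalue of $G$ is at distance at least $\varepsilon$ from $\lambda$.

Apply Steps 1 and 2 with $\mu=\lambda+\varepsilon$. By (5), we obtain a caterpillar of size polynomial in $m$ with spectral radius in $(\lambda,\lambda+\varepsilon)$. Delete vertices one at a time, for as long as some deletion keeps the spectral radius above $\lambda$.

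The resulting graph $H$ still has spectral radius in $(\lambda,\lambda+\varepsilon)$, so it has more than $m$ vertices. Its proper induced subgraphs have spectral radius at most $\lambda$, and hence below $\lambda$.

The construction takes polynomial time. The numbers $u_i$ satisfy $u_i=(\mu-n_i/\mu)u_{i-1}-u_{i-2}$ with $u_{-1}=0$, so they and the pivots have polynomial bit length. Comparisons with $a$ reduce to rational quadratic inequalities. Each deletion is decided by a PSD test on a rational matrix. ∎

### B.4 Proof of Lemma 6.5

For a probe $p$, write $c_p=C_{Rp}$. Define a matrix on the probes by
$$\widehat B_{pq}=C_{pq}-c_p^TD_{RR}^{-1}c_q.$$
Call a set of probes *consistent* if its members belong to distinct clauses and contain no opposite literals. On a consistent set, $\widehat B$ equals the principal submatrix of $B$ indexed by its clauses.

For an assignment $\alpha$, let $y^\alpha$ equal $\eta$ on $R$, equal $1$ on the anchor and on the switches of true literals, and vanish elsewhere. Residents have $(Cy^\alpha)_i=1$. A false switch has $(Cy^\alpha)_i=\rho$, and a guard $g_U$ has $1+\sum_{i\in U}y^\alpha_i>1$. By (T1), a probe has $1+\rho$ if $\alpha$ falsifies its literal, and $1$ otherwise.

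So $y^\alpha$ is a mixed equilibrium, and $N$ consists of the probes not falsified by $\alpha$. The matrix $C_{SS}=D_{RR}\oplus I$ is PD, and its Schur complement on $N$ is $\widehat B_{NN}$.

Suppose that $\varphi(\alpha,\cdot)$ is unsatisfiable. If $N$ is empty, we are done. Otherwise, take a minimizer $z$ of $z^T\widehat B_{NN}z$ on the simplex as in Lemma 4.4. Distinct probes with $C_{pq}=\rho$ satisfy
$$\widehat B_{pp}+\widehat B_{qq}-2\widehat B_{pq}=-(c_p-c_q)^TD_{RR}^{-1}(c_p-c_q)\le0.$$
Hence $SP(z)$ is consistent. It must miss a clause, since otherwise its literals would extend $\alpha$ to a satisfying assignment. By (T2), the minimum is positive. Thus $N$ is not weakly bad, and $y^\alpha$ is asymptotically stable. ∎

### B.5 Proof of Lemma 6.6

Only guards have diagonal cost zero, and two guards have positive mutual cost. So every mixed point has positive cost. Let $y$ represent the given point. We show that $y=y^\alpha$ for some assignment $\alpha$.

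By Lemma 4.3, no guard lies in $S\cup N$. Thus $(Cy)_o=y_o$, and the equilibrium conditions give $y_o=1$. Each guard then satisfies
$$1<(Cy)_{g_U}=1+\sum_{i\in U}y_i.$$
Hence $R\subseteq S$, and each existential variable has a resident switch.

Since $C_{SS}$ is PSD, a resident switch cannot have cost $\rho$ with another resident: the corresponding $2\times2$ minor would be at most $\rho-\rho^2<0$. The resident switches therefore define an assignment $\alpha$, and no resident probe is falsified by it.

Let $P$ be the set of resident probes, and put $z=y_P$. The equilibrium equations on $R$ give
$$y_R=\eta-D_{RR}^{-1}C_{RP}z.$$
Substituting into the equations on $P$ and using (T1), we get $\widehat B_{PP}z=0$.

Suppose that $P\ne\emptyset$. Then $\widehat B_{PP}$ is singular and PSD. So $C_{SS}$ is singular, which is impossible if the point is asymptotically stable.

If the point is only stable, we are assuming that the template is strong. Two resident probes of mutual cost $\rho$ are twins, so they have equal rows in $C_{SS}$ and in $\widehat B_{PP}$. Merge such pairs, adding their weights. This leaves a nonempty consistent set on which $\widehat B$ is singular and PSD. By (T2), that set covers all $h$ clauses. Then $B$ is PSD, which contradicts the template being strong.

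In both cases $P=\emptyset$, and so $y=y^\alpha$.

Finally, suppose that some $\beta$ satisfies $\varphi(\alpha,\beta)$. Choosing one true literal from each clause gives a consistent set of $h$ neutral probes, whose Schur complement is $B$. By (T3) this set is weakly bad, and it is bad if the template is strong. This contradicts Lemma 4.3. Therefore $\varphi(\alpha,\cdot)$ is unsatisfiable. ∎
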